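\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{\Large Bounds for Treated Survivors under Data Combination:\\
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ps24} bound the counterfactual term of the Average Treatment Effect on the Treated Survivors (ATETS) by combining a short-term experiment with long-term observational data. Outcomes are binary, and the assumptions are internal validity, external validity, latent unconfoundedness, and overlap. We show that their main theorem is false as stated: its formula omits a conditioning event, and its bounds need not be sharp even after that event is restored. Under the same assumptions, together with the support conditions needed to define the formula, we derive the sharp bounds from a single $2\times2$ table. The proof invokes no other result. It follows that the repaired formula is valid, is optimal among bounds that use only its two means, and is sharp exactly when two identified functions do not change sign.
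\end{abstract}

\section{Introduction}

The long-run value of a training program depends partly on what it does for people who fail to find work soon after training. This group is hard to study, because the treatment itself determines who belongs to it. \citet{vrw18} call the effect on this group the Average Treatment Effect on the Treated Survivors (ATETS), and bound it using an experiment with long follow-up.

\citet{ps24}, henceforth PS, ask what can be learned when the long-term outcome is recorded only in observational data. Their Theorem 3.1 says that those data alone are uninformative about the counterfactual term of the ATETS. Their main result, Theorem 4.1, states sharp bounds for that term when a short-term experiment is added under the assumptions of \citet{aci20}.\footnote{All numbering and corrections refer to the March 2024 arXiv version. We have not consulted the text of the journal version \citep{ps26} and make no claim about it.}

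That theorem cannot be proved as stated, and Section \ref{sec:examples} gives two counterexamples. The first exposes a slip that is easily repaired. The second is substantive: the stated bounds are $[0,1]$, with or without the repair, while the identified set is $[4/5,1]$. Selection into treatment carries information that the stated bounds discard.

We therefore prove a corrected theorem. It gives the exact identified set for the same parameter, with binary outcomes and arbitrary covariates, under the assumptions of PS and the support conditions implicit in their formula. The argument of PS imports an identification theorem and the Fr\'echet--Hoeffding theorem, and does not construct distributions that attain the bounds and match the data. Our proof uses only conditioning. Given treatment and covariates, the two relevant potential outcomes form a $2\times2$ table with identified margins. Its one remaining entry is free, because every assumption and every observation involves only one treatment state. The same table thus gives both validity and sharpness. We also prove the negative result of PS directly, without the theorem of \citet{hm00} on which they rely, and record one degenerate exception to it.

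The ingredients have clear precedents. First, our identification of the long-term mean is the argument of \citet{aci20}, written out for binary outcomes. Second, \citet{tp00} use linear programming to bound a joint probability of potential outcomes from experimental and observational data on the same outcome, and \citet{kc06} add covariates. The numerators of our bounds are their expressions, applied to the pair $(Y_2(0),Y_1(1))$. Third, Fr\'echet--Hoeffding bounds conditional on the selected treatment appear in \citet{sak25} and \citet[Proposition S6.1]{tab26}, which are closest to our argument. A criterion for when stratification narrows such bounds is given by \citet[Proposition 2]{dej26}. Finally, our construction is a finite instance of the usual gluing of couplings \citep[Chapter 1]{vil09}. We claim none of these devices as new. Our contribution is the correction, and a short proof that the conditional bounds are attainable under latent unconfoundedness when the experiment lacks the long-term outcome.

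\section{The Setup}

Each unit has covariates $X$, a treatment $W\in\{0,1\}$, and a sample indicator $G\in\{E,O\}$. Under treatment state $w$, its short-term and long-term potential outcomes are $Y_1(w),Y_2(w)\in\{0,1\}$. The realized outcomes are $Y_1=Y_1(W)$ and $Y_2=Y_2(W)$. The experiment ($G=E$) reveals the law of $(Y_1,W,X)$, and the observational sample ($G=O$) reveals the law of $(Y_2,Y_1,W,X)$. We write $\P_g$ and $\E_g$ for probability and expectation given $G=g$, and $u^+=\max\{u,0\}$.

A \emph{survivor} is a unit with $Y_1(1)=0$. Throughout, $\P_O(Y_1(1)=0)>0$, so that the ATETS is defined:
\[
\theta=\mu_1-\mu_0,\qquad \mu_w=\E_O[Y_2(w)\mid Y_1(1)=0].
\]
The \emph{identified set} of a parameter consists of its values over all distributions that satisfy the maintained assumptions and reproduce the available data. Bounds are \emph{sharp} if they are the infimum and supremum of this set. As in PS, they are \emph{informative} if they differ by less than one.

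\section{Observational Data Alone}

We begin with the negative result, which is Theorem 3.1 and Corollary 3.1 of PS. Put
\[
p=\P_O(W=0),\qquad q=\P_O(Y_1=0,W=1),\qquad r=\P_O(Y_2=1,Y_1=0,W=1).
\]

\begin{theorem}\label{thm:obs}
With only the observational sample and no further assumptions, the following hold.
\begin{enumerate}
\item[(i)] The identified set of $\mu_1$ is $[\,r/(q+p),\ (r+p)/(q+p)\,]$.
\item[(ii)] The identified set of $\mu_0$ is $[0,1]$, unless $q=0$ and $Y_2$ is almost surely constant among the untreated. In that case, $\mu_0$ equals this constant.
\item[(iii)] The identified set of $\theta$ contains an interval of length one, so no valid bounds on $\theta$ are informative.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:obs}, fills in the missing outcomes by coin tosses. The exception in (ii) is not stated in PS.

\section{Adding A Short-Term Experiment}

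We now use both samples. The first three assumptions are those of PS, and each is imposed for $w=0$ and for $w=1$.

\begin{assumption}[Internal Validity]\label{a:iv}
$W\indep (Y_1(w),Y_2(w))\mid X,\ G=E$.
\end{assumption}

\begin{assumption}[External Validity]\label{a:ev}
$G\indep (Y_1(w),Y_2(w))\mid X$.
\end{assumption}

\begin{assumption}[Latent Unconfoundedness]\label{a:lu}
$W\indep Y_2(w)\mid Y_1(w),\ X,\ G=O$.
\end{assumption}

\begin{assumption}[Overlap and Support]\label{a:sup}
(a) $0<\P(W=1\mid X,G)<1$ almost surely.
(b) $\P(G=E\mid X)>0$ almost surely.
(c) For $\P_O$-almost every $x$ and each $y\in\{0,1\}$,
\[
\P_E(Y_1=y\mid W=0,X=x)>0\quad\Longrightarrow\quad \P_O(Y_1=y\mid W=0,X=x)>0 .
\]
\end{assumption}

Part (a) is weaker than the strong overlap assumed by PS. Parts (b) and (c) are implicit in their theorem, since its formula would otherwise average regressions over points at which they are undefined.

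The bounds are built from three regressions:
\begin{align*}
m(y,x)&=\E_O[Y_2\mid Y_1=y,W=0,X=x],\\
a(x)&=\E_E[m(Y_1,x)\mid W=0,X=x],\\
b(x)&=\P_E(Y_1=0\mid W=1,X=x).
\end{align*}
With $\pi(x)=\P_O(W=1\mid X=x)$, split $a$ and $b$ between the two treatment groups by
\begin{equation}\label{eq:split}
\begin{aligned}
\alpha_0(x)&=\P_O(Y_2=1\mid W=0,X=x), &\qquad (1-\pi)\alpha_0+\pi\alpha_1&=a,\\
\beta_1(x)&=\P_O(Y_1=0\mid W=1,X=x), & (1-\pi)\beta_0+\pi\beta_1&=b.
\end{aligned}
\end{equation}
The equations on the right define $\alpha_1$ and $\beta_0$. Finally, set
\[
\alpha=\alpha_W(X),\qquad \beta=\beta_W(X),\qquad
\bar a=\E_O[a(X)]=\E_O[\alpha],\qquad \bar b=\E_O[b(X)]=\E_O[\beta].
\]
All of these objects are determined by the data.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:iv}--\ref{a:sup}, the identified set of $\mu_0$ is $[L,U]$, where
\[
L=\frac{\E_O[(\alpha+\beta-1)^+]}{\bar b},\qquad
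U=\frac{\E_O[\min\{\alpha,\beta\}]}{\bar b}.
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. It shows that $\alpha$ and $\beta$ are the probabilities of $Y_2(0)=1$ and of $Y_1(1)=0$ given $(W,X)$ and $G=O$, and that nothing else restricts the overlap of these two events.

To compare with PS, move the expectations inside the positive part and the minimum. This gives the \emph{pooled bounds}
\begin{equation}\label{eq:pooled}
L^\circ=\frac{(\bar a+\bar b-1)^+}{\bar b},\qquad
U^\circ=\frac{\min\{\bar a,\bar b\}}{\bar b}.
\end{equation}
Theorem 4.1 of PS asserts that the sharp bounds are \eqref{eq:pooled} with $\bar a$ replaced by
\[
a^\ast=\E_O\bigl[\E_E[m(Y_1,X)\mid X]\bigr].
\]
Here the experimental expectation lacks the condition $W=0$. Their proof uses $a^\ast$ as an expression for $\E_O[Y_2(0)]$, so $\bar a$ is evidently intended. The next result says exactly how much of the repaired statement holds. A random variable \emph{changes sign} if it is positive with positive $\P_O$-probability and negative with positive $\P_O$-probability.

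\begin{corollary}\label{cor:pooled}
Under Assumptions \ref{a:iv}--\ref{a:sup}, the following hold.
\begin{enumerate}
\item[(i)] The pooled bounds are valid: $L^\circ\le L\le\mu_0\le U\le U^\circ$.
\item[(ii)] $L=L^\circ$ if and only if $\alpha+\beta-1$ does not change sign, and $U=U^\circ$ if and only if $\alpha-\beta$ does not change sign.
\item[(iii)] Every value of $(\bar a,\bar b)$ in $[0,1]\times(0,1]$ arises from some distribution that satisfies the assumptions and has identified set $[L^\circ,U^\circ]$. Hence no generally valid bounds depending only on $(\bar a,\bar b)$ improve on \eqref{eq:pooled}.
\end{enumerate}
\end{corollary}

Appendix \ref{app:pooled} contains the proof. Theorem \ref{thm:main} also settles when the combined data are informative, and what they reveal about the ATETS itself.

\begin{corollary}\label{cor:inf}
Under Assumptions \ref{a:iv}--\ref{a:sup}, the following hold.
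\begin{enumerate}
\item[(i)] The sharp bounds on $\mu_0$ are informative if and only if $\P_O(\beta>\min\{\alpha,1-\alpha\})>0$.
\item[(ii)] If also $\beta_1(x)>0$ for $\P_O$-almost every $x$ with $b(x)>0$, then $\mu_1$ is point identified, and the identified set of $\theta$ is $[\mu_1-U,\ \mu_1-L]$.
\end{enumerate}
\end{corollary}

See Appendix \ref{app:inf} for the proof. Corollary 4.1 of PS gives $\bar b>\min\{\bar a,1-\bar a\}$ in place of the condition in (i). Their condition is sufficient by Corollary \ref{cor:pooled}(i), but Section \ref{sec:sharp} shows that it is not necessary.

\section{Two Counterexamples}\label{sec:examples}

In both examples, $X$ is constant, $G$ is a fair coin independent of the potential outcomes, and $Y_2(w)=Y_1(w)$ for each $w$. In the experiment, $W$ is a fair coin independent of the potential outcomes. Assumptions \ref{a:iv}--\ref{a:lu} therefore hold. Both examples have $\P_O(W=1)=1/2$, and both values of $Y_1$ occur in each arm of each sample. Thus strong overlap and Assumption \ref{a:sup} hold as well, and $m(y,x)=y$.

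\subsection{The Printed Formula Can Exclude the True Value}

Let $W$ be an independent fair coin in the observational sample too. Let $(Y_1(0),Y_1(1))$ equal $(1,0)$, $(0,0)$, and $(0,1)$ with probabilities $1/2$, $1/4$, and $1/4$. Then $\bar b=3/4$ and $\mu_0=2/3$. However, $a^\ast=\E_E[Y_1]=3/8$, so the printed upper bound is $a^\ast/\bar b=1/2<\mu_0$.

\subsection{The Repaired Formula Need Not Be Sharp}\label{sec:sharp}

Let $(Y_1(0),Y_1(1))$ equal $(1,0)$ or $(0,1)$, each with probability $1/2$. In the observational sample, each unit chooses the treatment state that gives it outcome $1$ with probability $9/10$. Then $a^\ast=\bar a=\bar b=1/2$, so the printed and the repaired bounds are both $[0,1]$. On the other hand, $\alpha_0=\beta_0=9/10$ and $\alpha_1=\beta_1=1/10$, so $[L,U]=[4/5,1]$.

The improvement can be checked without Theorem \ref{thm:main}. The experiment shows that $50\%$ of the observational population are survivors. Survivors with $W=1$ are observed and make up $5\%$ of that population, so survivors with $W=0$ make up $45\%$. Only $5\%$ of the population have $W=0$ and $Y_2=0$. Hence at least $40\%$ are survivors with $Y_2(0)=1$, and $\mu_0\ge4/5$ under every distribution compatible with the data and the assumptions.

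PS infer sharpness from the fact that the assumptions leave the dependence between $Y_2(0)$ and $Y_1(1)$ unrestricted. The example shows that the assumptions and the data together can restrict it, because both outcomes are associated with $W$. This objection does not concern the general framework in Section 5 of PS, which conditions on $(W,X,G)$.

\section{Summary}

For binary outcomes and under Assumptions \ref{a:iv}--\ref{a:sup}, the counterfactual term of the ATETS is governed by one free entry of a $2\times2$ table in each treatment--covariate cell. Averaging the range of that entry gives the identified set. The bounds of PS pool the cells first. Once repaired, they are valid, and they are sharp precisely under the sign conditions of Corollary \ref{cor:pooled}.

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Proof of Theorem \ref{thm:obs}}\label{app:obs}

\begin{proof}
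Any assignment of the unobserved potential outcomes reproduces the data. Those not specified below may be set to zero. Let $t$ range over $[0,1]$.

Part (i): Survivors have mass at most $q+p$. Those with $Y_2(1)=1$ have mass at least $r$, and those with $Y_2(1)=0$ have mass at least $q-r$. Thus $\mu_1\ge r/(q+p)$ and $1-\mu_1\ge(q-r)/(q+p)$, which are the stated bounds. To attain every value between them, make all untreated units survivors and give them independent Bernoulli$(t)$ values of $Y_2(1)$. Then $\mu_1=(r+tp)/(q+p)$.

Parts (ii) and (iii): If $q>0$, make no untreated unit a survivor, and give the treated units independent Bernoulli$(t)$ values of $Y_2(0)$. Then $\mu_0=t$ and $\theta=r/q-t$.

If $q=0$, the assignment in (i) gives $\theta=t-\E_O[Y_2\mid W=0]$, which proves (iii). All survivors are now necessarily untreated, so $\mu_0$ is the mean of the observed $Y_2$ among them. This proves the exceptional case of (ii). Outside that case, $s_y=\P_O(Y_2=y,W=0)$ is positive for both $y$. Make an untreated unit a survivor with probability $ts_0$ if $Y_2=1$, and with probability $(1-t)s_1$ if $Y_2=0$. Survivors then have mass $s_0s_1$, and $\mu_0=t$.
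\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $A=Y_2(0)$, $B=1-Y_1(1)$, and $Z=(W,X)$, so that $\mu_0=\E_O[AB]/\E_O[B]$.

\medskip\noindent
\emph{The margins.} By Assumptions \ref{a:ev} and \ref{a:iv}, the law of $Y_1(w)$ given $(X,G=O)$ is the law of $Y_1$ given $(W=w,X,G=E)$. By Assumption \ref{a:lu},
\[
\E_O[A\mid Y_1(0),X]=m(Y_1(0),X),
\]
where Assumption \ref{a:sup} ensures that the right side is defined $\P_O$-almost surely. Hence $\E_O[A\mid X]=a(X)$ and $\E_O[B\mid X]=b(X)$. Since $A=Y_2$ when $W=0$ and $B=1-Y_1$ when $W=1$, the law of total probability and \eqref{eq:split} give
\[
\E_O[A\mid Z]=\alpha,\qquad \E_O[B\mid Z]=\beta .
\]

\medskip\noindent
\emph{The bounds.} With $c=\E_O[AB\mid Z]$, the law of $(A,B)$ given $Z$ and $G=O$ is
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
 & B=1 & B=0\\ \hline
A=1 & c & \alpha-c\\
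A=0 & \beta-c & 1-\alpha-\beta+c
\end{array}
\end{equation}
The four entries are nonnegative if and only if $(\alpha+\beta-1)^+\le c\le\min\{\alpha,\beta\}$. Since $\mu_0=\E_O[c]/\bar b$, we obtain $L\le\mu_0\le U$.

\medskip\noindent
\emph{Attainment.} Fix $t\in[0,1]$ and put $c=(1-t)(\alpha+\beta-1)^++t\min\{\alpha,\beta\}$ in \eqref{eq:table}. Starting from the true distribution, keep the law of $(Z,G)$ and the whole experimental population. In the observational population, draw $(A,B)$ given $Z$ from the new table. Then, using independent randomness, draw $Y_1(0)$ from its original $\P_O$-law given $(A,Z)$, and $Y_2(1)$ from its original $\P_O$-law given $(B,Z)$.

The margins of the table have not changed, so $(A,Z)$ and $(B,Z)$ keep their laws under $\P_O$. Consequently, each of the two vectors
\[
V_w=(Y_1(w),Y_2(w),W,X,G),\qquad w=0,1,
\]
keeps its law. For each $w$, Assumptions \ref{a:iv}--\ref{a:lu} concern only the law of $V_w$, and the data on $\{W=w\}$ are a function of $V_w$. Assumption \ref{a:sup} concerns only observed variables. The new distribution therefore satisfies all the assumptions and reproduces both samples. It has $\mu_0=(1-t)L+tU$.
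\end{proof}

\subsection{Proof of Corollary \ref{cor:pooled}}\label{app:pooled}

\begin{proof}
For a bounded random variable $D$, the identity $\E_O[D]=\E_O[D^+]-\E_O[(-D)^+]$ gives
\[
\E_O[D^+]-(\E_O[D])^+=\min\{\E_O[D^+],\ \E_O[(-D)^+]\}.
\]
The right side is nonnegative, and it vanishes exactly when $D$ does not change sign. For $D=\alpha+\beta-1$, the left side is $\bar b\,(L-L^\circ)$. For $D=\alpha-\beta$, it is $\bar b\,(U^\circ-U)$, because $\min\{u,v\}=u-(u-v)^+$. This proves (i) and (ii).

For (iii), let $X$ be constant, and let $W$, $G$, and the four potential outcomes be mutually independent. Give $Y_2(0)$ and $1-Y_1(1)$ the prescribed means, and let the other four variables be fair coins. The assumptions hold, and $\alpha$ and $\beta$ are constants equal to the prescribed means, so (ii) applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:inf}}\label{app:inf}

\begin{proof}
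Part (i): Since $0\le L\le U\le1$, the bounds are uninformative exactly when $L=0$ and $U=1$. The first equality means that $\beta\le1-\alpha$, and the second that $\beta\le\alpha$, both $\P_O$-almost surely.

Part (ii): Let $n(x)=\E_O[Y_2\mid Y_1=0,W=1,X=x]$ where $b(x)>0$, and $n(x)=0$ elsewhere. The added condition makes this well defined. Assumption \ref{a:lu} with $w=1$ gives $\E_O[Y_2(1)\mid Y_1(1)=0,X]=n(X)$ where $b(X)>0$. Thus $\mu_1=\E_O[b(X)n(X)]/\bar b$ is determined by the data, and the claim follows from Theorem \ref{thm:main}.
\end{proof}

\end{document}
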